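# Counterfactual Fairness in Optimization-Based Multicast Congestion Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness between multicast and unicast is usually assessed by comparing sessions that run side by side. We ask instead what would happen if a multicast session were replaced, reweighted or split, and all other sessions adapted. For single-rate sessions on fixed routes in the utility maximization model, we characterize, up to closure, the rates that any finite family of such changes can produce. The only constraint is that loads and prices be cyclically monotone, and unicast cross traffic of at most three hops can produce everything this constraint allows.

The characterization yields sharp worst-case results over all topologies. Suppose that sessions are weighted by their number of receivers and that the base utility is TCP-like. A session with $R$ receivers then obtains between about $1/R$ and about $\sqrt R$ times the rate of a unicast session put in its place. Splitting a group can make all of its receivers faster, by a factor that approaches the golden ratio but never exceeds it. Counting a second receiver in a session's weight can slow a unicast session by an arbitrarily large factor. Among base utilities whose derivative decreases continuously from infinity to zero, this last factor is bounded exactly when $u'(x)=\Theta(1/x)$, and it is smallest for the logarithm alone.

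## 1 Introduction

An operator who considers enabling multicast wants to know what will change. Will the new session take more than a unicast session would have taken? How much can an existing customer lose? Will a group have any reason to stay in one session? Each of these questions compares two equilibria of the same network.

Shapiro, Towsley and Kurose [1] proposed a congestion control mechanism in which the utility of a session is multiplied by its number of receivers $R$. They called the resulting advantage of large groups the *tyranny of the majority*. They showed on a restricted topology that, with a TCP-like utility, a multicast session gets between $1$ and $\sqrt R$ times the rate of a unicast session on its most congested path. They also observed that a more concave utility narrows this range.

These bounds compare two sessions within one equilibrium. The definition of strict unicast fairness in [1] is worded differently: it refers to the rate that a unicast session *would* obtain. On a single link the distinction is minor. In a network, however, cross traffic that retreats from one branch of a multicast tree can advance on another, and can carry a disturbance to links that the tree never touches. We therefore ask how far the equilibria of one network can differ when only a few of its sessions are changed.

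We answer this question for the steady-state model of [1], with fixed routes and a common base utility $u$ whose derivative decreases continuously from infinity to zero. Cross traffic presents a convex, nondecreasing cost to the sessions under study. We show that nothing more can be said about it: a system of inequalities expressing this fact describes the closure of the set of possible rates (Theorem 1). Unicast cross traffic of three hops suffices, and two hops do not. A worst case over all networks thus becomes a small algebraic problem, which we solve in three cases.

- **Replacement.** Let $u'(x)=x^{-\alpha}$, and give a session with $R\ge2$ receivers the weight $w$. Let $\rho$ be its rate divided by that of a unicast session replacing it on its most congested path. Up to closure, the possible values are exactly the positive solutions of $\rho^\alpha(\rho-1)\le w(\rho-1/R)$. They include all of $[1/R,1]$, whatever $w$ and $\alpha$ are (Theorem 2).

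- **Reweighting.** Raise the weight of one session from $1$ to $R\ge2$. The factor by which a unicast session can be slowed is bounded if and only if $xu'(x)$ is bounded above and away from zero. Logarithmic utility is the unique minimizer of the worst factor, which we compute in that case (Theorem 3).

- **Splitting.** Let weights count receivers and let $u'(x)=x^{-\alpha}$. For $\alpha\ge1$, the supremum of the factor by which splitting can speed up all $R\ge2$ receivers is the root $g>1$ of $g^\alpha(g-1)=g-1/R$. For $\alpha<1$ it is infinite (Theorem 4). When several two-receiver groups may split, their strict preferences over the outcomes can be arbitrary (Theorem 5).

All of these worst cases are approached on trees of depth two, so they owe nothing to unusual routing.

Section 2 reviews the model and earlier work. Section 3 formulates the problem and gives a first example, and Section 4 proves the characterization. Sections 5–7 treat replacement, reweighting and splitting. Section 8 discusses limitations and open problems.

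## 2 Background and Related Work

A network has directed links $l$ with finite capacities $c_l>0$. A session $s$ sends at one rate $x_s$ on a nonempty set of links $L(s)$, which is a path for unicast and a tree for multicast. It has a weight $w_s>0$. The equilibrium rates solve

$$\max_{x>0}\ \sum_s w_s\,u(x_s)\qquad\text{subject to}\qquad \sum_{s:\,l\in L(s)}x_s\le c_l\quad\text{for all } l. \tag{1}$$

Throughout, $u'$ is a continuous, strictly decreasing bijection of $(0,\infty)$. Problem (1) then has a unique solution. For a vector $\lambda$ indexed by links, write $\lambda(L)=\sum_{l\in L}\lambda_l$. A feasible $x$ is optimal if and only if there are link prices $\lambda\ge0$ such that

$$\lambda(L(s))=w_s\,u'(x_s)\ \text{ for all } s,\qquad \lambda_l=0\ \text{ on every unsaturated link}. \tag{2}$$

This framework is due to Kelly [2] and Low and Lapsley [3]. The choice $u'(x)=x^{-\alpha}$ with $\alpha>0$ is called $\alpha$-fair [4]. It gives proportional fairness at $\alpha=1$ and a model of TCP at $\alpha=2$ [5]. Following [1], we give a session with $R$ receivers the weight $f(R)$, where $f(1)=1$. The scaling function $f(R)=1$ is called *sender-oriented*, and $f(R)=R$ is called *receiver-oriented*.

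Bounded unfairness between multicast and coexisting TCP sessions was introduced by Wang and Schwartz [6]. Legout, Nonnenmacher and Biersack [7] compared several ways of rewarding large groups, using simple analytical models and simulation. More recently, Ware et al. [8] argued that a new congestion control algorithm should be judged by the harm it does to existing flows. Section 6 takes that point of view.

Equilibria of (1) are known to respond to changes in surprising ways. Tang, Wang and Low [9] showed, for example, that adding capacity can reduce total throughput. The closest worst-case bounds that we know come from fair division. Cole, Gkatzelis and Goel [10] proved that, under proportional fairness with equal weights, one agent's presence reduces the product of the others' values by a factor of at most $e$. Our upper bound for logarithmic utility in Section 6 rests on the same first-order inequality. Abebe et al. [11] bounded an individual's loss when other agents leave a matching market under Nash bargaining. These results do not characterize the possible responses of a network, and they do not cover the replacement or splitting of a multicast session.

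Several of our tools are classical. Condition (4) below is Rockafellar's cyclic monotonicity [12], in the form used in revealed preference theory [13, 14]. Its necessity is a routine consequence of concavity. Taylor, Hendrickx and Glineur [15] use such interpolation conditions to obtain exact worst cases for optimization algorithms. Encoding linear programs in flow problems goes back to Itai [16]. The new step is the converse for congestion control, which shows that identical unicast sessions on short fixed routes can imitate any such convex cost. This resembles the Sonnenschein–Mantel–Debreu theorem on market demand [17].

## 3 Problem Formulation

### 3.1 Experiments and Their Outcomes

An *experiment* consists of a finite set $E$ of links and $K$ *scenarios*. Scenario $k$ is a finite set $S^k$ of weighted *foreground* sessions that use only links of $E$. For instance, one scenario may contain a multicast session, and another the sessions into which it is split.

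A *completion* consists of a network containing $E$, capacities for all links including those of $E$, and a finite set of *background* sessions. Background sessions may have any weights and may use links of $E$. The completion is the same in every scenario, but all rates are recomputed from (1). The resulting table of foreground rates $x=(x^k_s)$ is the *outcome*.

A table of positive rates is *attainable* if it is a limit of outcomes. Its load vectors $z^k\in\mathbb R^E_+$ are given by

$$z^k_e=\sum_{s\in S^k:\ e\in L(s)}x^k_s .$$

### 3.2 An Example

Consider a node with one inbound link of capacity $NR\sigma$ and $R\ge2$ outbound links of capacity $N\sigma+1$, where $0<\sigma\le1$. For each outbound link, $N$ unicast sessions cross the inbound link and then that outbound link.

First add a multicast session that starts at the node and uses all the outbound links. Let its utility $U$ be any differentiable, increasing, strictly concave function, and take $\sigma$ small enough that $u'(\sigma)\ge U'(1)/R$. Give this session rate $1$ and every other session rate $\sigma$. All links are saturated. The prices $U'(1)/R$ on the outbound links and $u'(\sigma)-U'(1)/R$ on the inbound link show that these rates are optimal.

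Now replace the multicast session by a unicast session on the first outbound link, and give it rate $R$. Give the background sessions on that link rate $\sigma_1=\sigma-(R-1)/N$, and the others rate $\sigma_2=\sigma+1/N$. All links are again saturated. Set the prices to

- $u'(R)$ on the first outbound link,
- $u'(\sigma_1)-u'(R)$ on the inbound link, and
- $u'(R)-u'(\sigma_1)+u'(\sigma_2)$ on the other outbound links.

For large $N$ these prices are nonnegative and satisfy (2).

Thus, for every such $U$, there is a network in which the multicast session gets exactly $1/R$ of what a unicast session would get in its place. For the receiver-oriented utility $U=Ru$ we may take $\sigma=1$. All sessions then have the same rate in the first scenario, and a side-by-side comparison finds no unfairness at all.

## 4 The Possible Responses of Cross Traffic

**Theorem 1** *For any experiment and any table $x$ of positive rates, the following are equivalent.*

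*(a) The table is attainable.*

*(b) There are vectors $\lambda^k\in\mathbb R^E_+$ and real numbers $C_k$ such that*

$$\lambda^k(L(s))=w_s\,u'(x^k_s)\qquad\text{for all } k \text{ and all } s\in S^k, \tag{3}$$

$$C_j\ \ge\ C_k+\lambda^k\cdot(z^j-z^k)\qquad\text{for all } j,k. \tag{4}$$

*(c) The table is a limit of outcomes of completions whose background sessions are all unicast, with weight one and at most three hops.*

*If $E$ is a tree of depth at most two, directed away from its root, then the networks in (c) can be taken to be trees of depth two, with at most one link in each direction on each edge.*

With two scenarios, having prices $\lambda,\lambda'$ and loads $z,z'$, numbers satisfying (4) exist if and only if

$$(\lambda'-\lambda)\cdot(z'-z)\ \ge\ 0. \tag{5}$$

Clearly (c) implies (a). We prove the other two implications in turn.

### 4.1 Necessity

**Lemma 1** *In any completion, choose prices satisfying (2) for each scenario. Their restrictions to $E$ satisfy (3), and satisfy (4) for suitable $C_k$.*

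**Proof:** Equation (3) is part of (2). Let $B$ be the set of background sessions, let $\beta^k$ be their load vector in scenario $k$, and put $C_k=-\sum_{s\in B}w_su(x^k_s)$. By concavity and (2),

$$C_j-C_k\ \ge\ \sum_{s\in B}\lambda^k(L(s))\,(x^k_s-x^j_s)\ =\ \sum_l\lambda^k_l\,(\beta^k_l-\beta^j_l).$$

Extend the foreground loads by zero outside $E$. If $\lambda^k_l>0$, then $\beta^k_l+z^k_l=c_l\ge\beta^j_l+z^j_l$. The last sum is therefore at least $\lambda^k\cdot(z^j-z^k)$. □

It remains to pass to limits. If scenario $k$ does not use a link $e\in E$, then $z^j_e-z^k_e\ge0$ for all $j$, so we may reset $\lambda^k_e$ to zero without violating (3) or (4). Along a sequence of outcomes converging to a positive table, (3) bounds all remaining prices. After normalizing $C_1=0$, (4) bounds the $C_k$. A convergent subsequence shows that (a) implies (b).

### 4.2 Encoding a Convex Cost in Routes

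A route that carries very many sessions can absorb a bounded change of load with almost no change in the rate of each session. Its total price is then nearly constant, so it imposes a linear equation on the link prices. We use such equations to do arithmetic.

Consider a cost function

$$C(z)=\max_{1\le k\le K}\ (a^k\cdot z-b_k),\qquad a^k\in\mathbb Q^E_+,\quad b_k\in\mathbb R. \tag{6}$$

Some links in the construction are designated *free*. They will have so much capacity that they never saturate. All other links, including those of $E$, are *constrained*.

**Lemma 2** *There are a network containing $E$, a set of routes of at most three hops, a number $p>0$ and a real vector $d$ on the constrained links with the following property. The incidence matrix $A$ of constrained links against routes has no zero row or column, and for every $z\in\mathbb R^E_+$, extended by zero,*

$$\max\{\,p\,\mathbf 1^{T}\eta\ :\ A\eta\le d-z\,\}=-C(z), \tag{7}$$

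*where $\eta$ is unrestricted in sign. If $E$ is a tree as in Theorem 1, the network can be a tree of depth two.*

**Proof:** Write $a^k=n^k/q$, with $n^k$ a nonnegative integer vector and $q$ a positive integer.

In the tree case, let $o$ be the root of $E$, and let $\pi(e)$ be the path from $o$ that ends with the link $e$. In the general case, let $o$ be a new node, join it by a free link to the tail of each $e\in E$, and let $\pi(e)=\{e\}$. In both cases, a vector $\mu$ on $E$ is determined by the numbers $\mu(\pi(e))$.

Choose an integer $M\ge2$ larger than every $n^k(\pi(e))$, and set $p=M/q$. Let $V$ be the set of nonzero vectors in $\{0,\dots,M\}^K$. For $e\in E$, let $v(e)\in V$ have coordinates $M-n^k(\pi(e))$. We add links and routes as follows.

1. For each $v\in V$, add two children of $o$. Add a link $\mathrm{in}_v$ from the first child to $o$ and a link $\mathrm{out}_v$ from $o$ to the second. Add the route $(\mathrm{in}_v,\mathrm{out}_v)$.

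2. For each $v''\in V$ that is not a unit vector, fix a decomposition $v''=v+v'$ with $v,v'\in V$. Add a child $i$ of $o$ and children $i',i''$ of $i$. Add links $l_1=(i',i)$, $l_2=(i,i'')$ and $l_3=(i,o)$, and a free link $l_0=(o,i)$. Add the four routes
$$(\mathrm{in}_v,l_0,l_2),\qquad (l_1,l_2),\qquad (l_3,\mathrm{out}_{v'}),\qquad (l_1,l_3,\mathrm{out}_{v''}).$$

3. Add the one-hop route $(\mathrm{in}_{(M,\dots,M)})$.

4. For each $e\in E$, add the route that crosses $\mathrm{in}_{v(e)}$, then the free link to the tail of $e$ in the general case, and then $\pi(e)$.

The assertions about hops, depth, rows and columns follow by inspection.

Let $Q=\{\mu\ge0: A^T\mu=p\mathbf 1\}$ be the set of price vectors under which every route costs $p$. For $\mu\in Q$, let $t_v$ be the price of $\mathrm{in}_v$, and let $\theta_k$ be $t_v$ for the $k$th unit vector $v$.

The routes of step 1 give $\mathrm{out}_v$ the price $p-t_v$. The four routes of step 2 then give, in order,

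$$\mu_{l_2}=p-t_v,\qquad \mu_{l_1}=t_v,\qquad \mu_{l_3}=t_{v'},\qquad t_{v''}=t_v+t_{v'}.$$

By induction on the sum of coordinates, $t_v=v\cdot\theta$ for all $v\in V$. Step 3 gives $\sum_k\theta_k=1/q$. Step 4 gives

$$\mu(\pi(e))=p-v(e)\cdot\theta=\sum_k\theta_k\,n^k(\pi(e)),$$

so $\mu_e=\sum_k\theta_kn^k_e$ for all $e\in E$.

Conversely, let $\theta\ge0$ with $\sum_k\theta_k=1/q$. The formulas above define prices that satisfy every route equation. They are nonnegative because $0\le v\cdot\theta\le p$. Thus $Q$ is parametrized by the probability vectors $q\theta$.

Let $d$ equal $qb_k$ on the link $\mathrm{in}_v$ of the $k$th unit vector, and zero on all other links. Then

$$\min_{\mu\in Q}\ \mu\cdot(d-z)=\min_\theta\ \sum_k q\theta_k\,(b_k-a^k\cdot z)=-C(z).$$

The left side is the dual of the linear program in (7), so strong duality proves (7). □

### 4.3 From Routes to Sessions

For a scenario $S$ with positive rates $\xi=(\xi_s)$ and load vector $z(\xi)$, define

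$$\Phi(\xi)=\sum_{s\in S}w_su(\xi_s)-C(z(\xi)). \tag{8}$$

This function is continuous and strictly concave.

**Lemma 3** *For $C$ as in (6), there is a sequence of completions on the network of Lemma 2, with unit-weight unicast background sessions on its routes, that has the following property. In every scenario for which $\Phi$ has a maximizer $\xi^*$, the foreground rates converge to $\xi^*$.*

**Proof:** Let $\sigma$ satisfy $u'(\sigma)=p$. Put $N$ unit-weight sessions on each route, and give the constrained links the capacities

$$c=N\sigma A\mathbf 1+d .$$

These are positive for large $N$. Give each free link a capacity exceeding their sum. Every route contains a constrained link, so no free link can saturate. This completion does not depend on the scenario.

By uniqueness of the optimum, the background sessions on a route $P$ have a common rate, which we write as $\sigma+\eta_P/N$. The capacity constraints become $A\eta\le d-z(\xi)$. Up to an additive constant, the objective of (1) is

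$$F_N(\xi,\eta)=\sum_{s\in S}w_su(\xi_s)+\sum_P N\big(u(\sigma+\eta_P/N)-u(\sigma)\big).$$

By concavity, the second sum is at most $p\mathbf 1^T\eta$. Hence (7) gives $F_N(\xi,\eta)\le\Phi(\xi)$ at every feasible point.

Let $\eta^*$ attain the maximum in (7) for $z=z(\xi^*)$. The point $(\xi^*,\eta^*)$ is feasible for large $N$, and $F_N(\xi^*,\eta^*)\to\Phi(\xi^*)$. The optimum $(\xi^N,\eta^N)$ therefore satisfies

$$\Phi(\xi^N)\ \ge\ F_N(\xi^N,\eta^N)\ \ge\ F_N(\xi^*,\eta^*)\ \longrightarrow\ \Phi(\xi^*).$$

On any small sphere around $\xi^*$, the maximum of $\Phi$ is strictly below $\Phi(\xi^*)$. By concavity, the same upper bound holds outside the sphere. It follows that $\xi^N\to\xi^*$. □

**Proof that (b) implies (c):** Put $b_k=\lambda^k\cdot z^k-C_k$ and $C(z)=\max_k(\lambda^k\cdot z-b_k)$. By (4), the $k$th term attains the maximum at $z^k$, so $\lambda^k$ is a subgradient of $C$ there. By (3), $x^k$ then maximizes the function (8) of scenario $k$.

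Take a small closed ball around each $x^k$, and replace the $\lambda^k$ in the definition of $C$ by nearby nonnegative rational vectors. Each function (8) changes uniformly little on its ball, so it remains larger at the center than anywhere on the boundary. Being concave, it has a global maximizer inside the ball. Lemma 3 now supplies one completion whose outcome lies in all $K$ balls. Letting the radii tend to zero completes the proof of Theorem 1. □

## 5 Replacing a Multicast Session by a Unicast Session

Consider a multicast session with $R$ receivers, tree $T$, weight $w$ and rate $x$. Let $\lambda$ be equilibrium prices, and let $P$ be a most congested source-to-receiver path, meaning one of highest price. The $R$ paths cover $T$, so

$$w\,u'(x)/R\ \le\ \lambda(P)\ \le\ w\,u'(x). \tag{9}$$

For $\alpha$-fair utility, $x$ is therefore between $(w/R)^{1/\alpha}$ and $w^{1/\alpha}$ times the rate of a unicast session that runs alongside on $P$. This is the bound of [1].

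Now remove the multicast session and put a unit-weight unicast session on $P$. Let $y$ be its rate in the new equilibrium.

**Theorem 2** *Let $u'(x)=x^{-\alpha}$, $R\ge2$ and $w>0$. In every network, $\rho=x/y$ satisfies*

$$\rho^\alpha(\rho-1)\ \le\ w\,(\rho-1/R). \tag{10}$$

*Every positive solution of (10) is a limit of such ratios on trees of depth two. The positive solutions form an interval $[\rho_-,\rho_+]$ with $0<\rho_-<1/R$ and $\rho_+>1$.*

**Proof:** The loads in the two scenarios are $z=x\mathbf 1_T$ and $z'=y\mathbf 1_P$. Let $\lambda'$ be prices for the second. By Lemma 1 in the form (5), together with (9),

$$u'(y)(x-y)\ \le\ \lambda'\cdot(z-z')\ \le\ \lambda\cdot(z-z')\ \le\ w\,u'(x)\,(x-y/R).$$

The first inequality uses $\lambda'(T)\ge\lambda'(P)=u'(y)$. Dividing by $y\,u'(x)$ gives (10).

Conversely, suppose that $x/y$ satisfies (10). Let $E$ be a star with $R$ outbound links, and define $R+1$ scenarios.

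- Scenario $0$ contains the multicast session at rate $x$. Every link has price $wu'(x)/R$, and $C_0=0$.
- Scenario $r\ge1$ contains a unicast session on link $r$ at rate $y$. That link has price $u'(y)$, the others have price zero, and $C_r=u'(y)(y-x)$.

Equation (3) holds. For $k\ge1$ and $j=0$, inequality (4) is an equality. For distinct $j,k\ge1$, it reads $0\ge-y\,u'(y)$. For $k=0$ and $j\ge1$, it is (10). By Theorem 1, the table is attainable on trees of depth two. All $R$ replacement rates tend to $y$, so the ratio tends to $x/y$ whichever path is the most congested.

Finally, (10) holds strictly on $[1/R,1]$. The function $\rho^\alpha(\rho-1)/(\rho-1/R)$ increases from $0$ to $\infty$ on each of the intervals $(0,1/R)$ and $(1,\infty)$. Inequality (10) requires it to be at least $w$ on the first and at most $w$ on the second. □

For receiver-oriented weights and fixed $\alpha$, (10) gives $\rho_-\sim1/R$ and $\rho_+\sim R^{1/\alpha}$ as $R\to\infty$. Table 1 shows the TCP-like case. The side-by-side upper bound is nearly correct for replacement, but the lower bound is off by a factor of about $R$.

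| Receivers | Against a coexisting unicast session | Against a replacing unicast session |
|---|---|---|
| 2 | 1 to 1.41 | 0.445 to 1.80 |
| 10 | 1 to 3.16 | 0.0991 to 3.66 |
| 100 | 1 to 10 | 0.0100 to 10.5 |

Table 1: Range of the multicast-to-unicast rate ratio for $\alpha=2$ and $w=R$.

Since $\rho_+/\rho_->R$ always, neither a scaling function nor a large exponent can make the range narrow. The weight still matters. For logarithmic utility, (10) is quadratic, and the spread $W=\rho_+/\rho_-$ satisfies

$$W+2+1/W=R\,(1+w)^2/w .$$

The sender-oriented weight $w=1$ is the unique minimizer, with $W\sim4R$. The receiver-oriented weight gives $W\sim R^2$. The side-by-side bounds have the same spread for every $w$, so they cannot make this distinction.

## 6 Who Pays for the Tyranny of the Majority

We next measure the harm caused by counting receivers. Keep a session's tree fixed and raise its weight from $1$ to $R$. Let its rate change from $x$ to $x'$, and let the rate of a unit-weight unicast session, the *bystander*, change from $y$ to $y'$.

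Regard both as foreground sessions. Their link sets do not change, so (3) turns (5) into

$$\big(u'(y')-u'(y)\big)(y-y')\ \le\ \big(R\,u'(x')-u'(x)\big)(x'-x). \tag{11}$$

Conversely, take a star with $R+1$ outbound links. Place the multicast session on $R$ of them and the bystander on the last. Prices satisfying (3) then exist for any positive rates. By Theorem 1, every positive solution of (11) is attainable on trees of depth two, with a bystander that shares no link with the multicast session.

Let $H$ be the supremum of $y/y'$ over all networks. Let $m(x)=x\,u'(x)$, which is what a unicast session with rate $x$ pays per unit time, and define

$$m_-=\inf m,\qquad m_+=\sup m,\qquad \Omega=m_+/m_-\in[1,\infty].$$

We have $\Omega=1$ exactly when $u$ is the logarithm, up to a positive affine transformation.

**Theorem 3** *Let $R\ge2$. Then $H$ is finite if and only if $\Omega$ is finite. In that case*

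$$1<H\le(R+1)\,\Omega\qquad\text{and}\qquad \frac{(H-1)^2}{H}\ \ge\ \Omega\,(\sqrt R-1)^2 ,$$

*and the last inequality is an equality when $\Omega=1$. Hence logarithmic utility is the unique minimizer of $H$, and $H=\infty$ for every $\alpha$-fair utility with $\alpha\ne1$.*

**Proof:** With $h=y/y'$ and $r=x'/x$, inequality (11) becomes, side for side,

$$(1-1/h)\,\big(h\,m(y')-m(y)\big)\ \le\ (r-1)\,\big(R\,m(x')/r-m(x)\big). \tag{12}$$

*Upper bound.* Suppose that $\Omega<\infty$ and $h>1$. The left side of (11) is positive. The right side is nonpositive when $x'\le x$, so $r>1$. Dividing (12) by $m_-$ gives

$$(1-1/h)(h-\Omega)\ \le\ (r-1)(R\Omega/r-1)\ \le\ (\sqrt{R\Omega}-1)^2 .$$

For $\Omega=1$, this says that $(h-1)^2/h\le(\sqrt R-1)^2$. In general, the left side exceeds $h-\Omega-1$, so $h<(R+1)\Omega$.

*Lower bound.* Let $D>0$ be the supremum of the right side of (11) over $x,x'>0$. We claim that

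$$D\ \ge\ m_+(\sqrt R-1)^2 . \tag{13}$$

If $m_+<\infty$, take $r=\sqrt R$ in (12), let $m(x')$ approach $m_+$, and use $m(x)\le m_+$.

It remains to show that $D<\infty$ implies $m_+<\infty$. Fix $x_0>0$, put $\tau=(R+1)/2$, and define

$$\delta_i=\frac{2D}{(R-1)\,\tau^i\,u'(x_0)},\qquad x_{i+1}=x_i-\delta_i\qquad(i\ge0).$$

Suppose that $\sum_i\delta_i<x_0$. The definition of $D$ gives $u'(x_{i+1})\ge R\,u'(x_i)-D/\delta_i$, and induction gives $u'(x_i)\ge\tau^iu'(x_0)$. This is impossible, because the $x_i$ converge to a positive number. Hence $x_0\le\sum_i\delta_i$, which says that $m(x_0)\le2D(R+1)/(R-1)^2$. This proves (13).

Now fix $h>1$ with $(h-1)^2/h<\Omega(\sqrt R-1)^2$. Set $y=hy'$ and let $m(y')$ approach $m_-$. Since $m(y)\ge m_-$, the infimum of the left side of (12) is at most $m_-(h-1)^2/h$. By (13), this is strictly less than $D$, including when $m_-=0$ or $m_+=\infty$. So (11) has a solution with $y/y'=h$, and $H\ge h$. The remaining assertions follow. □

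For two receivers, the worst slowdown is about $1.509$ under proportional fairness and is unbounded under TCP-like utility. Inequality (11) also identifies the sessions at risk. For $\alpha$-fair utility, it allows a slowdown $h>1$ from given initial rates $x$ and $y$ exactly when

$$(h^\alpha-1)(1-1/h)\ \le\ (y/x)^{\alpha-1}\,\max_{r\ge1}\,(Rr^{-\alpha}-1)(r-1).$$

For $\alpha=2$, large losses fall on bystanders that were much faster than the multicast session, and the worst slowdown grows like $\sqrt{y/x}$. For $\alpha<1$, they fall on bystanders that were much slower.

### 6.1 Why Three Hops Are Needed

In the binary tree and star examples of [1], each unicast session crosses at most two congested links. Cross traffic of this kind cannot produce unbounded harm for a fixed multicast tree.

**Proposition 1** *Suppose that every session other than the reweighted one uses at most two links. Let $T$ be the tree of the reweighted session. If $y'<y$, then*

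$$y-y'\ \le\ |T|\,(x'-x). \tag{14}$$

*For $\alpha$-fair utility, moreover, $y/y'\le1+|T|\,\big(R(2R+1)\big)^{1/\alpha}$.*

**Proof:** Assume $y'<y$. By (11), $x'>x$ and $Ru'(x')>u'(x)$. Let $\Delta=\lambda'-\lambda$ be the change in prices on all links. For a threshold $t>0$, let $\psi_l$ be the sign of $\Delta_l$ if $|\Delta_l|>t$, and zero otherwise.

A link whose price rises is saturated afterwards, so its load does not fall. Likewise, the load does not rise on a link whose price falls. Therefore

$$\sum_s\psi(L(s))\,(x'_s-x_s)\ \ge\ 0 .$$

The map from $\Delta_l$ to $\psi_l$ is odd and nondecreasing. For a session with unchanged weight and at most two links, $\Delta(L(s))\ge0$ thus implies both $\psi(L(s))\ge0$ and $x'_s\le x_s$. The same holds with all signs reversed, so the term of such a session is nonpositive. If $P$ is the bystander's path, it follows that

$$\psi(P)\,(y-y')\ \le\ \psi(T)\,(x'-x). \tag{15}$$

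We have $\Delta(P)>0$. Let $\delta=\max_{l\in P}\Delta_l$. Every link of $P$ has $\Delta_l>-\delta$, so $\psi(P)\ge1$ for all $t$ slightly below $\delta$. Then (15) gives (14). It also gives $\psi(T)\ne0$ for these $t$, and so

$$\delta\le\max_{l\in T}|\Delta_l|\le\max\{u'(x),Ru'(x')\}\le Ru'(x).$$

Consequently $u'(y')\le u'(y)+2Ru'(x)$.

For $\alpha$-fair utility, this yields $y'\ge(2R+1)^{-1/\alpha}\min(x,y)$. If $y\le x$, the stated bound follows at once. If $y>x$, it follows from (14) and $x'<R^{1/\alpha}x$. □

Now fix $x$ and $y$, and take $x'=x+\epsilon$ and $y'=y-2|T|\epsilon$. The left side of (11) is $o(\epsilon)$, while the right side is asymptotic to $(R-1)u'(x)\epsilon$. For small $\epsilon>0$, these rates are attainable in the star experiment above, but they violate (14). Thus three hops cannot be replaced by two in Theorem 1, for any $u$.

## 7 Session Splitting with Adaptive Cross Traffic

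In the session-splitting problem of [1], the receivers are partitioned and each block is served by its own session. We route each such session along the original paths to its receivers. The analysis in [1] holds all other rates fixed. No split can then speed up every receiver, since some receiver lies behind the link that limited the original session. This is no longer true when the cross traffic adapts.

### 7.1 The Gain from Splitting

Use receiver-oriented weights. Let the unsplit session have rate $x$, and let the blocks have sizes $R_i$ and rates $x_i$. The *common gain* is $g=\min_ix_i/x$. Let $\Gamma$ be its supremum over all networks and all partitions of $R$ receivers.

**Theorem 4** *Let $u'(x)=x^{-\alpha}$ and $R\ge2$. If $\alpha\ge1$, then $\Gamma$ is the unique root greater than one of*

$$g^\alpha(g-1)=g-1/R. \tag{16}$$

*If $\alpha<1$, then $\Gamma=\infty$. In both cases, the supremum is approached on trees of depth two by splitting into $R$ unicast sessions.*

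**Proof:** The root exists and is unique by the last paragraph of the proof of Theorem 2, with $w=1$. By homogeneity we may take $x=1$. Use primes for the prices and loads after the split.

Let $\alpha\ge1$ and $g>1$. Every link of the tree $T$ has $z_l=1$ and $z'_l\ge g$. Since $\lambda(T)=R$,

$$\lambda\cdot(z'-z)\ge R(g-1).$$

By (3), $\lambda'\cdot z'=\sum_iR_ix_i^{1-\alpha}\le Rg^{1-\alpha}$. The slowest block shows that $\lambda'\cdot z=\lambda'(T)\ge g^{-\alpha}$. Inequality (5) therefore gives

$$R(g-1)\ \le\ g^{-\alpha}(Rg-1), \tag{17}$$

so $g$ is at most the root of (16).

For the converse, let $E$ be a trunk link followed by $R$ leaf links. Before the split, give each leaf price $1$ and the trunk price zero. After the split, let all $R$ unicast sessions have rate $g$, and give the trunk price $g^{-\alpha}$ and the leaves price zero. Then (3) holds, and (5) is exactly (17). Theorem 1 applies when $g$ is the root.

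Finally, let $\alpha<1$ and fix any $g>1$. Use the same $E$, with price zero on the trunk in both scenarios. Before the split, put price $R$ on the second leaf and zero on the others. After it, give the first receiver rate $t\ge g$ and the others rate $g$, with the leaf prices required by (3). Then

$$(\lambda'-\lambda)\cdot(z'-z)\ \ge\ t^{-\alpha}(t-1)-R(g-1).$$

This is positive for large $t$, so Theorem 1 applies again. □

Under proportional fairness, $\Gamma=1+\sqrt{1-1/R}$. Under TCP-like utility, $\Gamma$ is about $1.45$ for two receivers and increases to the golden ratio $(1+\sqrt5)/2$ as $R\to\infty$.

In the extremal tables for $\alpha\ge1$, all receivers still have the same rate after the split. Their gain comes entirely from the duplicate packets on the trunk, whose effect on the cross traffic clears room on the leaves.

### 7.2 Several Groups

Suppose that each of $n$ groups has two receivers and may either stay whole or split. There are $2^n$ configurations, and each receiver ranks them by the rate it gets.

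**Theorem 5** *Fix the base utility, any weight $f(2)>0$, and any $n$ strict rankings of the $2^n$ configurations. There is a network, forming a tree of depth two, in which the groups share no links and both receivers of group $i$ have the $i$th ranking.*

**Proof:** Give each group its own trunk link out of a common root, followed by two leaf links. Index the scenarios by $k\in\{0,1\}^n$, where $k_i=1$ means that group $i$ splits.

First let all foreground rates be $1$, and put $\gamma=u'(1)$. On its trunk and two leaves, a whole group has loads $(1,1,1)$, and we give it prices $(0,f(2)\gamma/2,f(2)\gamma/2)$. A split group has loads $(2,1,1)$, and we give it prices $(\gamma,0,0)$. These prices satisfy (3). With $C_k=\frac\gamma2\sum_ik_i$, we have

$$C_j-C_k-\lambda^k\cdot(z^j-z^k)=\frac\gamma2\sum_i|j_i-k_i| .$$

Thus (4) is strict whenever $j\ne k$.

Now give each session of group $i$ in scenario $k$ the rate $1+\epsilon\,r_i(k)$, where $r_i(k)$ is the position of $k$ in the $i$th ranking, counted from the bottom. Rescale that group's prices to preserve (3). For small $\epsilon>0$, inequality (4) still holds. By Theorem 1 the table is attainable on trees of depth two, and any sufficiently close outcome has the required rankings. □

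In particular, two groups may play matching pennies, so that in every configuration one of them wants to change its decision. The theorem also bears on the discussion of social choice in [1]. The network places no restriction on the groups' strict preferences over configurations. For $n\ge2$, one therefore cannot avoid Arrow's theorem [18] by appealing to a restricted domain.

## 8 Conclusion

We have characterized, up to closure, how the equilibria of one utility-maximizing network can differ across a finite family of scenarios, and we have derived sharp bounds for replacing, reweighting and splitting a multicast session. The results change the assessment of the design parameters in [1]. A larger exponent $\alpha$ brings coexisting sessions closer together, but it cannot bring the replacement spread below $R$. The TCP-like choice $\alpha=2$ also gives up the bound on harm that proportional fairness provides.

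These are worst-case statements about a steady-state model. Our general construction uses many sessions and carefully chosen capacities, and it says nothing about how often the extremes occur or how quickly a protocol would reach them. It would be useful to know the sharp bounds when the number of sessions per link is limited, or when capacities are slightly perturbed at random. The exact counterpart of Theorem 1 for two-hop cross traffic also remains open.

## References

[1] J. K. Shapiro, D. Towsley, and J. Kurose, "Optimization-based congestion control for multicast communications," Tech. Rep. CMPSCI 00-33, University of Massachusetts at Amherst, 2000.

[2] F. P. Kelly, "Charging and rate control for elastic traffic," *European Transactions on Telecommunications*, vol. 8, 1997.

[3] S. H. Low and D. E. Lapsley, "Optimization flow control, I: Basic algorithm and convergence," *IEEE/ACM Transactions on Networking*, vol. 7, 1999.

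[4] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Transactions on Networking*, vol. 8, 2000.

[5] S. Kunniyur and R. Srikant, "End-to-end congestion control schemes: Utility functions, random losses and ECN marks," in *Proc. INFOCOM*, 2000.

[6] H. A. Wang and M. Schwartz, "Achieving bounded fairness for multicast and TCP traffic in the Internet," in *Proc. SIGCOMM*, 1998.

[7] A. Legout, J. Nonnenmacher, and E. W. Biersack, "Bandwidth allocation policies for unicast and multicast flows," *IEEE/ACM Transactions on Networking*, vol. 9, 2001.

[8] R. Ware, M. K. Mukerjee, S. Seshan, and J. Sherry, "Beyond Jain's fairness index: Setting the bar for the deployment of congestion control algorithms," in *Proc. HotNets*, 2019.

[9] A. Tang, J. Wang, and S. H. Low, "Counter-intuitive throughput behaviors in networks under end-to-end control," *IEEE/ACM Transactions on Networking*, vol. 14, 2006.

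[10] R. Cole, V. Gkatzelis, and G. Goel, "Mechanism design for fair division: Allocating divisible items without payments," in *Proc. ACM EC*, 2013. arXiv:1212.1522.

[11] R. Abebe, R. Cole, V. Gkatzelis, and J. D. Hartline, "A truthful cardinal mechanism for one-sided matching," in *Proc. SODA*, 2020. arXiv:1903.07797.

[12] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific Journal of Mathematics*, vol. 17, 1966.

[13] S. N. Afriat, "The construction of utility functions from expenditure data," *International Economic Review*, vol. 8, 1967.

[14] D. J. Brown and C. Calsamiglia, "The nonparametric approach to applied welfare analysis," *Economic Theory*, vol. 31, 2007.

[15] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, 2017.

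[16] A. Itai, "Two-commodity flow," *Journal of the ACM*, vol. 25, 1978.

[17] G. Debreu, "Excess demand functions," *Journal of Mathematical Economics*, vol. 1, 1974.

[18] K. J. Arrow, *Social Choice and Individual Values*, 2nd edition, Yale University Press, 1963.
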